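# Precise Substring Invariants for Programs with Bounded Copying

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directed domains describe string variables by inequalities such as "$x$ is a substring of $y$". Fixpoint iteration in such a domain may miss valid inequalities, even with the best abstract transformers. We show that the strongest valid conjunction can nevertheless be computed for programs with loops, recursion, concatenation, unknown input and regular guards, provided that no value is copied more than a bounded number of times into a variable.

More generally, for these programs we decide every positive Boolean combination of substring, prefix, suffix and equality assertions, regular constraints and linear length constraints. The main step concerns systems of negated substring constraints and length constraints over a multiple context-free grammar. If such a system has a solution, then it has one made of boundedly many periodic parts with bounded periods. The bounds are computable, but we obtain no useful complexity estimate.

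The problem becomes undecidable if a substring assertion may be negated, if substrings are replaced by scattered substrings, or if the number of copies may grow linearly with the length of the execution.

## 1 Introduction

For some numerical domains, program analysis loses no information on a natural class of programs. Karr's algorithm finds all affine equalities of programs with affine assignments and non-deterministic branching [13], and this remains possible with recursive procedures [17]. We ask for a corresponding result about strings.

Arceri et al. [4] proposed relational domains that track substring relations between variables. Seidl, Erhard, Tilscher and Schwarz [18] developed these into *directed domains*, which consist of conjunctions of constraints $d\sqsubseteq x$, $x\sqsubseteq y$ and $x\sqsubseteq d$ over a partial order, optionally extended with disjunctions. They give sound transformers for the prefix, substring and scattered substring orders, and name widening and negated inequalities as topics for further study. No choice of transformers or widening, however, recovers all valid inequalities. Consider the program

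$$x:=\varepsilon;\ y:=\mathsf b;\ \ \textbf{while}\ (*)\ \{\,x:=x\,\mathsf a;\ \ \textbf{if}\ (*)\ y:=\mathsf{aa}\,y\ \ \textbf{else}\ y:=y\,\mathsf{aa}\,\}$$

At the loop head, $x=\mathsf a^{i+j}$ and $y=\mathsf a^{2i}\mathsf b\,\mathsf a^{2j}$. The strongest valid conjunction for the substring order is $(x\sqsubseteq y)\wedge(\mathsf b\sqsubseteq y)$. It is not inductive: it admits $x=\mathsf{aa}$, $y=\mathsf{baa}$, and one iteration leads to $x=\mathsf{aaa}$, $y=\mathsf{aabaa}$.

We prove that the strongest valid conjunction is computable for all recursive programs with regular guards and *bounded copying*. For these programs, we also decide assertions with disjunctions, concatenations and length constraints. This covers every formula of the disjunctive domains of [18] over the prefix and substring orders. For the scattered substring order, a single inequality is undecidable already for two variables.

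Exact results of this kind are known for *equalities*, in the form of equivalence tests for two-way transducers [11] and MSO tree transducers [7]. There, a violation is witnessed by one mismatch, which can be found with Parikh's theorem. A violation of $x\sqsubseteq y$ needs a mismatch for *every* alignment of $x$ with $y$.

This quantifier alternation is known in string solving as the problem of negated containment. It can be expressed in Presburger arithmetic when the variables range over flat languages [1, 6]. Havlena et al. [12] proved decidability for one negated containment between concatenations of variables with arbitrary regular constraints. Our result allows any number of negated containments, together with length constraints, on tuples of strings built jointly by loops and recursion. It also extends the decidability of conjugacy for rational relations [2] to multiple context-free relations.

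We share with [12] the plan of reducing to flat languages. We also use the idea of replacing a language by a bounded subset with the same Parikh image [9, 15], and the sunflower lemma [8]. The alternative between bounding a quantity and adding a large multiple of a homogeneous solution is familiar from vector addition systems [14]. The new work lies in flattening a derivation without creating an occurrence.

Section 2 introduces programs and translates them into grammars. Section 3 collects tools for words and derivations. Section 4 proves the main combinatorial theorem. Section 5 derives the decision procedures and the undecidability results, and Section 6 concludes.

## 2 String Programs

Let $\Sigma$ be a finite alphabet and $\mathcal X$ a finite set of variables, each global or local. A *term* is a word over letters and variables. We write $u\sqsubseteq v$ if $u$ is a contiguous substring of $v$.

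A *program* consists of finitely many procedures, given by control-flow graphs with non-deterministic branching. Each edge carries one of the following:

- an assignment $x:=e$ of a term $e$;
- an assignment $x:=\,?$ of an arbitrary string;
- a guard $?(x\in R)$ with $R$ regular;
- a procedure call.

Execution starts in a main procedure with all variables empty. A callee starts with the current values, and the locals are restored when it returns.

**Definition 1.** Take an execution, insert a fresh letter $\bullet$ into the value of one variable at some moment, and replay the remaining steps without checking guards. The program is *$c$-copying* if no variable ever holds more than $c$ occurrences of $\bullet$ in any such experiment. It has *bounded copying* if it is $c$-copying for some $c$.

**Example 1.** A program is 1-copying if every right-hand side has at most one variable occurrence. The loop

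$$\textbf{while}\ (*)\ \{\,\mathit{line}:=\,?;\ \ \mathit{log}:=\mathit{log}\ \mathit{line};\ \ \textbf{if}\ (*)\ \mathit{last}:=\mathit{line}\,\}$$

is 1-copying as well. A loop with body $x:=xx$ does not have bounded copying. ∎

The number $c$ need not be supplied. To test a candidate, abstract each value by its image in a finite monoid recognizing the guards, and by its number of occurrences of $\bullet$, counted up to $c+1$. This yields a reachability problem for a recursive program over finite data. So if some $c$ exists, it can be found by search.

### 2.1 Assertions

An *assertion* is built with $\wedge$ and $\vee$ from

- substring constraints $e\sqsubseteq e'$ between terms;
- regular constraints $e\in R$;
- Presburger formulas over the lengths of terms.

Terms in assertions may use additional letters. With fresh end markers, "$e$ is a prefix of $e'$" becomes ${\vdash}e\sqsubseteq{\vdash}e'$, and suffixes and equalities are expressed in the same way. An assertion is *valid* at a program point if all states reaching that point satisfy it.

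**Theorem 1.** *For programs with bounded copying, it is decidable whether a given assertion is valid at a given program point.*

The proof is completed in Section 5.

### 2.2 Grammars

A *grammar* is a multiple context-free grammar [19]. Each nonterminal generates tuples of words of a fixed dimension. Rules have the form

$$A(t_1,\dots,t_d)\leftarrow B_1(\bar\zeta_1),\dots,B_n(\bar\zeta_n)\qquad(n\le 2),$$

where the variables on the right are distinct, the $t_i$ are words over letters and these variables, and each variable occurs exactly once in $t_1\cdots t_d$. We write $\mathcal L(G)$ for the set of tuples generated by the start symbol.

Regular constraints on components can be built into a grammar by annotating nonterminals with monoid elements. When tuples are written as words with separators, multiple context-free languages are effectively closed under rational transductions and have effectively semilinear Parikh images [19].

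**Proposition 1.** *For a program with bounded copying, a program point $v$ and terms $e_1,\dots,e_d$, one can construct a grammar generating the values of $(e_1,\dots,e_d)$ in the states reaching $v$.*

*Proof.* Let the program be $c$-copying, and fix a finite monoid recognizing the guards. Consider a part of an execution that leads from the entry of a procedure to a point of the same invocation. Its *effect* is a substitution $\mathcal X\to(\Sigma\cup\mathcal X)^*$, and its *shape* is obtained by erasing all letters. Each variable occurs at most $c$ times in each image, so there are finitely many shapes.

Introduce a nonterminal for each end point, shape, and pair of monoid valuations at the start and the end. It generates the tuples of terminal words surrounding the variable occurrences in the corresponding effects. Rules extend an effect by an assignment or a guard, or compose it with the effect of a callee and restore the locals. Unknown input is supplied by nonterminals for the words with a given monoid image.

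Further nonterminals generate reachable states, by applying an effect to a state with which the procedure is entered. A last rule builds $(e_1,\dots,e_d)$.

These rules may copy or delete components. However, each component of a subderivation is, at one moment of the execution, a single factor of the value of one variable. It therefore has at most $c'=c\sum_i|e_i|$ copies in the result. Annotate each component of each nonterminal with a multiplicity in $\{0,\dots,c'\}$, and let the annotated nonterminal generate that many copies of it. The multiplicities in the head of a rule determine those in its body. The annotated rules use each variable exactly once. ∎

## 3 Periodic Words and Derivations

### 3.1 Breaks and Runs

Fix $q\ge1$. The *window* of a word $w$ at position $i$ is $w[i..i+q]$, for $1\le i\le|w|-q$. It is a *$q$-break* if its first and last letters differ. If there are $k$ breaks, they divide the other windows into $k+1$ possibly empty *runs*. The length $|\rho|$ of a run $\rho$ is its number of windows.

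**Lemma 1.**

1. *Let $x$ have $k\ge1$ breaks. The occurrences of $x$ in $y$ correspond to the sequences of $k$ consecutive breaks of $y$ such that these breaks equal those of $x$ as words, the $k-1$ inner runs have the same lengths as in $x$, and the two outer runs are at least as long as in $x$.*
2. *Let $|x|>q$, and let $x$ have no break, so that it has a single run $\xi$. Then $x$ occurs within a run $\rho$ of $y$ iff $|\rho|\ge|\xi|+o$. Here $o\in\{0,\dots,q-1,\infty\}$ depends only on the first $q$ letters of $x$ and the $q$ letters at which $\rho$ starts.*
3. *Let $w(N)=u_0v_1^{1+a_1N}u_1\cdots v_n^{1+a_nN}u_n$ with $|v_i|=q$ and $a_i\in\mathbb N$. The sequence of breaks of $w(N)$, as words, does not depend on $N$, and the run lengths are affine in $N$. A letter of some $u_i$ that starts the $j$th break for one $N$ does so for all $N$.*
4. *If $q$ divides $Q$, a word with $k$ $q$-breaks has at most $kQ/q$ $Q$-breaks.*

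*Proof.* An occurrence of $x$ is an occurrence of its sequence of windows. A window that is not a break is determined by either of its neighbors, which gives (1). Within a run, the windows repeat with period $q$, which gives (2).

If $|v|=q$, the windows of $uvu'$ are those of $uv$ followed by those of $vu'$. Replacing $v$ by $v^{1+n}$ inserts $nq$ non-breaks between the two lists. This gives (3).

Finally, a $Q$-break at $i$ requires a $q$-break at one of $i,i+q,\dots,i+Q-q$. ∎

### 3.2 Pieces

Fix a grammar. Every letter of a generated tuple is created by one node of the derivation tree. A *piece* is a subtree from which at most one proper subtree has been removed, leaving a hole. A *block* is a piece or a single node.

A block evaluates to a tuple of words over letters and variables, where the variables stand for the components supplied from below. The possibly empty terminal words before, between and after the variables are its *gaps*. A block has at most $\delta$ gaps, where $\delta$ depends only on the grammar. If a tree is partitioned into blocks, each component of the generated tuple is a concatenation of gaps of these blocks.

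**Lemma 2.** *The following hold in every derivation tree.*

1. *Any $j$ disjoint blocks can be completed to a partition into at most $6j+1$ blocks.*
2. *Let each piece in some family carry at most $\delta$ tags, and let $f\ge1$. Either $f$ members are pairwise disjoint and have pairwise disjoint sets of tags, or there are at most $f$ nodes and $\delta f$ tags such that every member contains one of these nodes or carries one of these tags.*
3. *Given $k$ families, each consisting of at least $km$ disjoint pieces, one can choose $m$ pieces from each so that all chosen pieces are disjoint.*

*Proof.* For (1), contract each given block to a node, and close this set under lowest common ancestors. This yields at most $2j$ nodes. Their removal leaves at most $4j+1$ connected parts. Each part has at most one removed node directly below it, and so is a piece.

If a piece $W$ has a deepest root among some pieces, then each of them that meets $W$ contains the root of $W$. For (2), repeatedly choose such a $W$, and discard all members that meet it or share a tag with it. Either $f$ pieces are chosen, or the roots and tags of the chosen pieces are as required. For (3), choose in the same way among the families that still need pieces. Each choice removes at most one member of each family. ∎

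### 3.3 Flattening

Fix $L\ge1$. Let $u\equiv_L v$ if $u=v$, or if both words have length at least $L$ and have the same prefix, the same suffix and the same set of factors of length $L$. This is a congruence of finite index.

The *class* of a piece consists of the nonterminals at its root and hole, the arrangement of its variables, and the $\equiv_L$-classes of its gaps. Disjoint pieces can be replaced independently by pieces of the same classes. This only exchanges their gaps for equivalent words.

A *scheme* with period $Q$ is a family of pieces $S(\lambda)$, $\lambda\in\mathbb N^k$, all of one class, in which each gap has the form

$$u_0\,v_1^{1+\ell_1(\lambda)}\,u_1\cdots v_n^{1+\ell_n(\lambda)}\,u_n.\tag{1}$$

Here $|v_i|=Q$, and the $\ell_i$ are linear forms with coefficients in $\mathbb N$. The next lemma adapts the bounded subsets of [9, 15] to pieces.

**Lemma 3.** *Given $q$ and $L$, one can compute a multiple $Q$ of $q$ and finitely many schemes with period $Q$ such that every piece has the same class and the same gap lengths as some $S(\lambda)$.*

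*Proof.* The tuples of gaps of the pieces in one class are generated by a grammar, whose nonterminals are the classes and whose rules add a root node. It therefore suffices to find, for any grammar, finitely many families of generated tuples of the form (1) that together attain all vectors of lengths.

Annotate each component of each nonterminal with the component of the result to which it contributes. The vector of lengths then depends only on the multiset of rules used. Call a piece a *loop* if its root and hole have the same nonterminal.

In a given tree, select one node for each nonterminal that occurs. If the tree is large, Lemma 2(1) gives a large piece avoiding the selected nodes. This piece contains a loop of bounded size, either at the bottom of a high complete subtree or, if there is none, along the path to the hole. Remove such loops until the tree has bounded size, and reinsert them at the selected nodes with equal loops adjacent. Thus all vectors of lengths are attained by finitely many fixed trees with inserted powers $E_1^{n_1},\dots,E_k^{n_k}$ of fixed loops. Every choice of exponents gives a derivation.

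A loop $E$ acts as a substitution $g$ on the variables $\zeta_1,\dots,\zeta_d$ of its nonterminal. Put $\pi(j)=i$ if $\zeta_j$ occurs in $g(\zeta_i)$. We may assume that $\pi$ is idempotent, by passing to a power of $E$ and moving remainders into the fixed tree.

If $i$ is outside the image of $\pi$, then $g(\zeta_i)$ is a terminal word. Otherwise $g(\zeta_i)=u\,\zeta_i\,u'$, where $g(u)$ and $g(u')$ are terminal words. In that case

$$g^{n+1}(\zeta_i)=g(u)^n\,u\,\zeta_i\,u'\,g(u')^n.$$

After treating exponent zero separately, all components therefore have the form $u_0v_1^{n_{j_1}}u_1v_2^{n_{j_2}}\cdots$ with non-empty $v_i$.

Let $Q$ be a common multiple of $q$ and all $|v_i|$. Split each exponent into the cases $n_j=b$ and $n_j=b+Q(1+\lambda_j)$, where $0\le b<Q$. Using $v_i^{Q/|v_i|}$ as the repeated word gives (1). ∎

For every piece $W$, fix such a scheme $S_W$ and vector $\lambda_W$. We call $S_W(\lambda_W)$ the *flattening* of $W$. By Lemma 1(3), there is a computable $c_0$ such that no gap of any $S(\lambda)$ has more than $c_0$ $Q$-breaks.

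## 4 Negated Substring Constraints

An *instance* consists of a grammar $G$ and a linear set $\Phi=\{b+\sum_i\mu_ip_i\mid\mu_i\in\mathbb N\}$. The generated tuples have components $x_1,y_1,\dots,x_r,y_r$, and possibly others. We assume that each $y_k$ begins and ends with a letter $\sharp$ that does not occur in $x_k$. A *solution* is a tuple in $\mathcal L(G)$ whose vector of lengths lies in $\Phi$ and which satisfies $x_k\not\sqsubseteq y_k$ for all $k$.

**Theorem 2.** *From an instance one can compute $Q$ and $B$ such that, if there is a solution, then there is one in which every component has at most $B$ $Q$-breaks.*

**Example 2.** The lengths of a given solution cannot always be kept. Let $x=\mathsf a^n$ and $y=(\mathsf a^{n-1}\mathsf b)^n$, and let a third component count the letters $\mathsf b$ of $y$. For fixed $Q$ and $B$ and large $n$, every word with the letter counts of $y$ and at most $B$ $Q$-breaks has $\Omega(n^2)$ consecutive letters $\mathsf a$. So it contains $x$. ∎

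We first treat solutions in which each $x_k$ is of one of three well-separated kinds.

**Proposition 2.** *From an instance and numbers $q,K\ge1$, one can compute a multiple $Q$ of $q$ and numbers $K'\ge KQ/q$ and $B$ with the following property. Assume that there is a solution in which every $x_k$ is*

- **short:** *$|x_k|\le K$; or*
- **sparse:** *$|x_k|>K'$, and $x_k$ has at most $K$ $q$-breaks; or*
- **rich:** *$x_k$ has more than $K'$ $Q$-breaks.*

*Then there is a solution in which every component has at most $B$ $Q$-breaks.*

The proof occupies Sections 4.1–4.5. Put $L=K+q+1$, take $Q$ and the schemes from Lemma 3, and let $t$ be a derivation tree of the given solution.

We will cut $t$ into boundedly many blocks and flatten the pieces. A rich $x_k$ might then occur in $y_k$ by accident. We prevent this by a random choice between alternative pieces. A sparse $x_k$ might fit into a new long run, as in Example 2. We prevent this by letting $x_k$ grow faster than all such runs.

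The construction uses a computable function $F$, a number $m^*$ and the threshold $K'$, which are fixed in Section 4.4. All constants in $O(\cdot)$ are computable from the instance, $q$ and $K$. They do not depend on $t$, $F$, $m^*$ or $K'$.

### 4.1 Switches and Marks

Let $x_k$ be rich. Let $\alpha$ and $\omega$ be the positions of its first and last $Q$-breaks, and put $I=[\alpha,\omega+Q]$. We omit the index $k$ from these names.

Call a piece *heavy* if it has a gap in $x_k$ with more than $c_0$ $Q$-breaks. Suppose that there are no $f$ disjoint heavy pieces. By Lemma 2(2) without tags and Lemma 2(1), $t$ then splits into $O(f)$ nodes and non-heavy pieces. Every break lies within a gap or crosses a boundary between gaps, so $x_k$ has only $O(f)$ $Q$-breaks. By choosing $K'$ large, we therefore obtain any prescribed number of disjoint heavy pieces.

For a heavy piece $V$, let $V^0$ be its flattening. It differs from $V$ within one of the breaks, hence at some position $p\in I$ of $x_k$. Split $V$ into $O(1)$ blocks, one of which is the node creating the letter at $p$. Keep the nodes and flatten the pieces, and call the result $V^1$. Both $V^0$ and $V^1$ have the class and gap lengths of $V$, and their gaps have $O(1)$ $Q$-breaks. They differ at $p$.

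Let $\Delta_V$ be the set of positions, in all components, at which $V^0$ and $V^1$ differ. Let $p_V$ be the first position of $\Delta_V$ in the interval $I$ of $x_k$. Define

$$\mathit{Off}(V)=\{p'-p_V\mid p'\text{ is the first position of }\Delta_V\text{ in some gap of }V\text{ in }y_k\}.$$

This set has at most $\delta$ elements.

By the sunflower lemma [8], every sufficiently long list of sets of size at most $\delta$ contains $m^*$ members whose pairwise intersections all coincide. The required length is computable. For large $K'$, we thus obtain $m^*$ disjoint heavy pieces, called *switches* for $k$, and a set $O_k$ of at most $\delta$ integers such that

$$\text{every }s\notin O_k\text{ lies in }\mathit{Off}(V)\text{ for at most one switch }V\text{ for }k.\tag{2}$$

We now *mark* some positions.

- In each sparse $x_k$, mark the first letter of every $q$-break.
- In each rich $x_k$, mark $\alpha$, $\alpha+Q$, $\omega$ and $\omega+Q$.
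- For each rich $x_k$ and each $s\in O_k$ such that $\alpha+s$ is a position of $y_k$, choose $p_s$ with $x_k[p_s]\ne y_k[p_s+s]$. Mark $p_s$ in $x_k$, and mark $\alpha+s$ and $p_s+s$ in $y_k$.

The position $p_s$ exists. If the shifted copy of $x_k$ lies within $y_k$, this follows from $x_k\not\sqsubseteq y_k$. Otherwise the copy covers a letter $\sharp$.

The $O(1)$ marks cut the components into possibly empty *segments*. In a sparse $x_k$, the segments correspond to the $q$-runs. Let $Z_0$ be the set of nodes that create marked letters.

### 4.2 Profiles

In Sections 4.2–4.4, runs and breaks refer to $q$ unless $Q$ is mentioned.

The *type* of a piece $W$ avoiding $Z_0$ consists of $S_W$ and the segment of each gap. There are $O(1)$ types. A gap is *plain* if it lies in some $y_k$, has length at least $L$, and contains no break. The type determines which gaps are plain. All windows of a plain gap $i$ lie in one run $\rho_i(W)$.

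A *profile* is a pair $\theta=(\tau,\kappa)$, where $\tau$ is a type and $\kappa$ is a partial map from the indices of its plain gaps to runs. A piece $W$ *matches* $\theta$ if it has type $\tau$ and $\rho_i(W)=\kappa(i)$ wherever $\kappa$ is defined. The runs of its remaining plain gaps are its *free runs* with respect to $\theta$.

**Lemma 4.** *There are a set of nodes $Z\supseteq Z_0$ and a set of profiles $\Theta$ such that, with $h=|Z|+|\Theta|$:*

1. *every piece avoiding $Z$ matches a profile in $\Theta$;*
2. *every profile in $\Theta$ is matched by $F(h)$ disjoint pieces that avoid $Z$ and have pairwise disjoint sets of free runs.*

*Moreover, $h\le h^*$ for a number $h^*$ computable from the instance, $q$, $K$ and $F$.*

*Proof.* Start with $Z=Z_0$ and all profiles $(\tau,\emptyset)$. Then statement 1 holds.

Suppose that statement 2 fails for $\theta=(\tau,\kappa)$. Apply Lemma 2(2) to the pieces that avoid $Z$ and match $\theta$, with free runs as tags. It gives at most $F(h)$ nodes and $\delta F(h)$ runs. Add the nodes to $Z$. Replace $\theta$ by all profiles $(\tau,\kappa\cup\{i\mapsto\rho\})$, where $i$ is a plain gap outside the domain of $\kappa$ and $\rho$ is one of these runs. This preserves statement 1.

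Let $n_j$ count the profiles whose map has a domain of size $j$. Each step decreases $(n_0,\dots,n_\delta)$ lexicographically and increases $h$ by at most $(1+\delta^2)F(h)$. The sequences of vectors $(|Z|,n_0,\dots,n_\delta)$ that obey these two rules and the initial bound form a computable, finitely branching tree without an infinite branch. By König's lemma this tree is finite, and exploring it yields $h^*$. ∎

The at most $\delta h$ runs in the ranges of the maps $\kappa$ of $\Theta$ are called *kernel runs*.

### 4.3 A Direction of Growth

For $\theta\in\Theta$, let $S_\theta$ be its scheme. The $i$th gap of $S_\theta(\lambda)$ is longer than that of $S_\theta(0)$ by a linear form $\ell_{\theta,i}(\lambda)$ with coefficients in $\mathbb N$.

Introduce a vector of unknowns $z_\theta$ for the parameters of each $S_\theta$. For a segment $\sigma$ and a kernel run $\rho$, put

$$g_\sigma(z)=\sum_{\theta=(\tau,\kappa)}\ \sum_{i:\ \tau\text{ puts gap }i\text{ in }\sigma}\ell_{\theta,i}(z_\theta),\qquad g_\rho(z)=\sum_{\theta=(\tau,\kappa)}\ \sum_{i:\ \kappa(i)=\rho}\ell_{\theta,i}(z_\theta).$$

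For a component, or for the stretch between two marks, $g$ denotes the sum over its segments. For a run $\xi$ of a sparse $x_k$, $g_\xi$ is the form of the corresponding segment.

Consider the following conditions on $z$ and further unknowns $\mu_i$, all ranging over $\mathbb N$.

- **(G1)** The vector of the values $g(z)$ of the components equals $\sum_i\mu_ip_i$.
- **(G2)** For each marked mismatch $p_s$, the stretch between $\alpha$ and $p_s$ in $x_k$ has the same value $g(z)$ as the stretch between $\alpha+s$ and $p_s+s$ in $y_k$.
- **(G3)** If $\rho$ is a kernel run and $\xi$ is a run of a sparse $x_k$ with $|\rho|<|\xi|+q$, then $g_\rho(z)\le g_\xi(z)$.

**Lemma 5.** *There is a computable function $\Gamma$, independent of $F$, $m^*$ and $K'$, with the following property. If $K'\ge\Gamma(h)$, then (G1)–(G3) have a solution such that $g_{x_k}(z)>0$ for all sparse $x_k$, and $\sum_i\ell_{\theta,i}(z_\theta)\le\Gamma(h)$ for all $\theta$.*

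*Proof.* Complete the nodes of $Z$ to a partition of $t$ into $O(h)$ blocks. Assign each of the added pieces to a profile that it matches. Let $z^0_\theta$ be the sum of the vectors $\lambda_W$ of the pieces assigned to $\theta$. Then every segment $\sigma$ has length $g_\sigma(z^0)+O(h)$.

Moreover, $g_\rho(z^0)\le|\rho|$ for every kernel run $\rho$. Indeed, a plain gap $i$ of a piece $W$ assigned to $\theta$ has length at least $L+\ell_{\theta,i}(\lambda_W)$, and so contributes at least $\ell_{\theta,i}(\lambda_W)$ windows to its run.

Hence $z^0$, with suitable $\mu_i$, satisfies (G1)–(G3) after constants of size $O(h)$ have been added to the conditions. Also, $g_{x_k}(z^0)\ge K'-O(h)$ for sparse $x_k$.

The solutions over $\mathbb N$ of a linear system have the form $U+H^*$. Here $U$ is a finite set, $H$ is a finite set of solutions of the homogeneous system, $H^*$ is the set of their sums, and $U$ and $H$ are computable [10]. If $g_{x_k}(z^0)$ exceeds the maximum of $g_{x_k}$ on $U$, then $g_{x_k}$ is positive on some element of $H$. Take the sum of one such element for each sparse $x_k$.

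The system has $O(h)$ unknowns and conditions, coefficients of size $O(1)$, and constants of size $O(h)$. For each $h$ we can list all such systems and forms $g_{x_k}$, and so compute a common bound $\Gamma(h)$. ∎

Fix this solution $z$, and put $M=(h+2)\Gamma(h)+1$.

### 4.4 The New Derivations

The *zone* of a kernel run consists of this run, the next $K$ runs on either side as far as they exist, and all breaks adjacent to these runs. Let $Z'$ extend $Z$ by the nodes that create the first letters of the breaks in zones.

From the families of Lemma 4, discard all pieces that meet $Z'$ or have a free run in a zone. Also discard all switches that meet $Z'$. Each family loses at most $c_1h$ members, for some $c_1=O(1)$.

Let $m$ be a number to be chosen below, and assume that

$$F(h),\ m^*\ \ge\ c_1h+(h+r)(M+m).\tag{3}$$

By Lemma 2(3), we can select $M$ pieces for each profile, called its *pumps*, and $m$ switches for each rich $x_k$, all pairwise disjoint. Complete them and the nodes of $Z'$ to a partition of $t$ into $O(hM+m)$ blocks.

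Let $N\ge0$, and let $\beta$ assign a bit to every selected switch. Construct a derivation by replacing

- every selected switch $V$ with $V^{\beta_V}$;
- every pump $W$ of a profile $\theta$ with $S_\theta(\lambda_W+Nz_\theta)$;
- every other piece with its flattening.

The single nodes are kept. Write $x_k(\beta,N)$ and $y_k(\beta,N)$ for the resulting components.

Each segment $\sigma$ now has length $|\sigma|+MN\,g_\sigma(z)$. By (G1), the vector of lengths remains in $\Phi$. For $N=0$, all gaps and marks are at their original positions.

Every gap has $O(1)$ $Q$-breaks, and at most $Q$ windows of length $Q+1$ cross any boundary between gaps. So there is $c_2=O(1)$ such that every component has at most $c_2(hM+m)$ $Q$-breaks. For $N=0$, each gap has at most two possible contents. We can therefore choose $c_2$ so that the same bound holds for the number of positions that start a $Q$-break for *at least one* $\beta$.

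The parameters are now fixed in the following order.

1. For each $h$, take $M$ as above, and take $m\ge2$ so large that
$$r\,c_2(hM+m)\,2^{-(m-2)/2}<1.\tag{4}$$
2. Let $F(h)$ be the right-hand side of (3). Lemma 4 provides $h^*$.
3. Let $m^*$ and $B$ be the maxima of $F(h)$ and $c_2(hM+m)$, respectively, over $h\le h^*$.
4. Choose $K'$ large enough to provide $m^*$ switches, and at least $L$, $KQ/q$ and $\Gamma(h)$ for all $h\le h^*$.

### 4.5 Absence of Occurrences

It remains to find $\beta$ such that $x_k(\beta,N)\not\sqsubseteq y_k(\beta,N)$ for every $k$ and all sufficiently large $N$.

Every new component is $\equiv_L$-equivalent to the old one, and $L>K$. So a short $x_k$ is unchanged and still does not occur in $y_k(\beta,N)$.

**Lemma 6.** *If $x_k$ is sparse, then $x_k(\beta,N)\not\sqsubseteq y_k(\beta,N)$ for all $\beta$ and all sufficiently large $N$.*

*Proof.* We use windows, breaks and runs with respect to $q$. Since $L>q$, the replacements preserve all windows that are not contained in a single replaced gap. A gap without a break is replaced by a gap without a break.

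No replaced gap contains a break of $x_k$, since the first letters of these breaks are marked. So $x_k(\beta,N)$ has the same breaks as $x_k$, and each run $\xi$ now has length $|\xi|+MN\,g_\xi(z)$. By Lemma 5, one of these runs has length at least $MN$.

Likewise, no replaced gap contains a break of a zone. A replaced gap that contains a window of a run in a zone therefore has all its windows in that run. Hence the zones persist in $y_k(\beta,N)$. No pump has a free run in a zone, so a kernel run $\rho$ now has length $|\rho|+MN\,g_\rho(z)$, and the other runs in zones keep their lengths.

Let $R$ be a run of $y_k(\beta,N)$ outside the zones. Consider the gaps of pumps that have length at least $L$ and contain a window of $R$. At most two of them contain a break, since such a gap contains a break adjacent to $R$.

The other gaps are plain, and they all come from a single run of $y_k$. Indeed, the factor spanning any two of them has no break, and it is $\equiv_L$-equivalent to the corresponding old factor. That old run is outside the zones, so it is a free run of the pumps concerned. Each profile has at most one pump with this free run.

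Altogether at most $h+2$ pumps are involved. Hence

$$|R|\le C+(h+2)\Gamma(h)N=C+(M-1)N,$$

where $C$ does not depend on $N$.

For large $N$, an occurrence must therefore place the longest run of $x_k(\beta,N)$ within a kernel run. As $x_k$ has at most $K$ breaks, the whole occurrence lies in the zone of this run.

Suppose that there are occurrences for infinitely many $N$. Then infinitely many of them match the runs of $x_k$ with the same runs of a zone. The matched breaks agree. The lengths of matched inner runs are affine in $N$ and agree infinitely often, so they agree for $N=0$.

Since $x_k\not\sqsubseteq y_k$, Lemma 1(1) or 1(2) gives an outer run $\xi$ of $x_k$ whose partner $\rho$ is too short. That is, $|\rho|<|\xi|+o$, where $o<q$ is independent of $N$, and $o=0$ if $x_k$ has a break. If $\rho$ is a kernel run, it grows no faster than $\xi$ by (G3). Otherwise it does not grow at all. So it is too short for every $N$, a contradiction. ∎

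**Lemma 7.** *There is $\beta$ such that $x_k(\beta,N)\not\sqsubseteq y_k(\beta,N)$ for all rich $x_k$ and all sufficiently large $N$.*

*Proof.* Choose $\beta$ uniformly at random, and first let $N=0$. For a rich $x_k$, say that an offset $s$ *fits* if $I+s$ is an interval of $y_k$ and

$$x_k(\beta,0)[p]=y_k(\beta,0)[p+s]\qquad\text{for all }p\in I.$$

Due to the marks, $\alpha$ and $\omega$ remain $Q$-breaks. So a fitting offset requires a $Q$-break at $\alpha+s$. This leaves at most $c_2(hM+m)$ candidates for $s$, over all $\beta$ together.

Fix a candidate $s\notin O_k$ for which $I+s$ is an interval of $y_k$. By (2), at least $m-2$ selected switches $V$ for $k$ satisfy $s\notin\mathit{Off}(V)$ and have no gap containing position $\alpha+s$ of $y_k$.

For such a switch, the shift by $s$ does not map the positions of $\Delta_V$ in $I$ onto the positions of $\Delta_V$ in the interval $I+s$ of $y_k$. If it did, $p_V+s$ would be the first of the latter. Its gap begins after $\alpha+s$, so it would be the first position of $\Delta_V$ in this gap. This would give $s\in\mathit{Off}(V)$.

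Hence there is $p\in I$ such that exactly one of the two letters compared at $p$ changes with $\beta_V$. The other letter depends on at most one bit, which belongs to a different switch. If $s$ fits, then $\beta_V$ is determined by this other bit, or by a constant.

These dependencies form a directed graph with out-degree at most one and without self-loops. Its cycles are disjoint and have length at least two. Drop one dependency from each cycle. Then at least $(m-2)/2$ bits are determined by the remaining bits, so $s$ fits with probability at most $2^{-(m-2)/2}$. By (4), we can fix $\beta$ such that, for every rich $x_k$, only offsets in $O_k$ fit.

Now suppose that $x_k(\beta,N)\sqsubseteq y_k(\beta,N)$ for infinitely many $N$. Lemma 1(3) applies to both words with period $Q$. For infinitely many $N$, the occurrences therefore match the $Q$-breaks in the same way. The lengths of matched inner runs are affine in $N$, so they agree for $N=0$ as well.

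Thus the part of $x_k(\beta,0)$ from its first to its last $Q$-break occurs in $y_k(\beta,0)$, with this same matching, at some offset $s$. This part contains $I$. Hence $s$ fits, so $s\in O_k$, and the positions $\alpha+s$, $p_s$ and $p_s+s$ are marked.

By the last statement of Lemma 1(3), each of the infinitely many occurrences aligns the marked letters originally at $\alpha$ and $\alpha+s$. By (G2), it also aligns the marked letters originally at $p_s$ and $p_s+s$. These letters differ, a contradiction. ∎

For the $\beta$ of Lemma 7 and large $N$, the new derivation generates a solution whose components have at most $B$ $Q$-breaks. This proves Proposition 2. ∎

### 4.6 The General Case

*Proof of Theorem 2.* Put $q_0=K_0=1$. For $j=0,\dots,2r$, let $q_{j+1}$, $K_{j+1}$ and $B_j$ be the numbers $Q$, $K'$ and $B$ that Proposition 2 provides for $q_j$ and $K_j$.

For a given solution, consider the $2r$ statements

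$$|x_k|\le K_j,\qquad x_k\text{ has at most }K_j\ q_j\text{-breaks}.$$

By Lemma 1(4) and $K_{j+1}\ge K_jq_{j+1}/q_j$, a statement that holds for $j$ also holds for $j+1$. So there is $j\le2r$ such that no statement changes its truth value from $j$ to $j+1$.

For this $j$, every $x_k$ is short, sparse or rich. Proposition 2 yields a solution with at most $B_j$ $q_{j+1}$-breaks in each component. By Lemma 1(4), the theorem holds with $Q=q_{2r+1}$ and $B=Q\cdot\max_jB_j$. ∎

## 5 Precise Analysis

### 5.1 Deciding Assertions

**Theorem 3.** *It is decidable whether all tuples generated by a given grammar satisfy a given assertion about their components.*

*Proof.* The negation of the assertion is a disjunction of conjunctions, each consisting of constraints $e_k\not\sqsubseteq e_k'$, regular constraints and a Presburger formula over lengths. We treat each conjunction separately.

Replace $e'_k$ by $\sharp e'_k\sharp$ for a fresh letter $\sharp$. Give every occurrence of a term its own component, using multiplicities as in Proposition 1. Build the regular constraints into the grammar, and write the Presburger formula as a finite union of linear sets [10]. This yields finitely many instances, and we must decide whether one of them has a solution.

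Take $Q$ and $B$ from Theorem 2. A word with at most $B$ $Q$-breaks can be cut into at most $B+1$ words with period $Q$, by cutting after the first letter of each break. It thus has the form

$$v_0^{n_0}u_0\,v_1^{n_1}u_1\cdots v_B^{n_B}u_B\qquad(|v_i|=Q,\ |u_i|<Q).$$

Enumerate the finitely many choices of the words $u_i,v_i$ for all components.

For each choice, the vectors of exponents that give a tuple of $\mathcal L(G)$ form an effectively semilinear set. It is the Parikh image of $\mathcal L(G)$ under a rational transduction that outputs a letter identifying $v_i$ for each copy of $v_i$ read.

Lengths are affine in the exponents, and the letter at a given position is Presburger definable from the position and the exponents. So $x_k\not\sqsubseteq y_k$ is Presburger definable as well. The existence of a solution of the chosen form is thus expressed by a Presburger sentence. ∎

Theorem 1 follows from Proposition 1 and Theorem 3. We note two further consequences.

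**Corollary 1.** *The following problems are decidable.*

1. *Satisfiability of finitely many negated containments between terms, together with regular and linear length constraints, where each variable ranges over one given context-free language.*
2. *Given two deterministic two-way transducers, whether on all common inputs the first output is a substring of the second, and whether on all common inputs the outputs are conjugate.*

*Proof.* A product of context-free languages is generated by a grammar, which gives (1).

For (2), convert both transducers into copyless streaming string transducers [3]. Their product is a grammar for the pairs of outputs, with states as nonterminals and registers as components. Deleted registers are handled by multiplicities. Finally, $u$ and $v$ are conjugate iff $|u|=|v|$ and $u\sqsubseteq vv$. ∎

### 5.2 Directed Domains

Let $\le$ be the prefix or the substring order on $\Sigma^*$. The directed domain $\mathcal D[\le]$ of [18] consists of $\bot$ and the finite conjunctions of constraints $d\le x$, $x\le y$ and $x\le d$, ordered by implication. The constants $d$ are arbitrary strings.

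**Theorem 4.** *For a program with bounded copying and a program point $v$, there is a strongest element of $\mathcal D[\le]$ that is valid at $v$, and it is computable.*

*Proof.* If $v$ is unreachable, the answer is $\bot$. Otherwise, compute a state $\sigma$ reaching $v$. Every valid lower bound $d\le x$ satisfies $d\le\sigma(x)$. So there are finitely many candidates for lower bounds and for constraints between variables, and Theorem 1 decides each of them.

By Proposition 1 and semilinearity, we can decide whether $x$ takes finitely many values at $v$, and list them if so. If it takes infinitely many, it has no upper bound. Otherwise, its valid upper bounds form a regular set $U$, which we can compute.

If $U$ is non-empty, choose $d_0\in U$. For each of the finitely many $u\le d_0$, also choose some $d\in U$ with $u\not\le d$, if there is one. This is an emptiness test for a regular set. A string below all chosen bounds is below every element of $U$. Hence the constraints found imply all valid constraints. ∎

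Formulas of the disjunctive directed domains over these orders are assertions, so their validity is decidable too. For any given finite set of constants, there are finitely many such formulas up to propositional equivalence, and we can compute all the valid ones.

### 5.3 Negation, Scattered Substrings and Unbounded Copying

**Theorem 5.** *Validity is undecidable in each of the following cases, even for programs without guards and calls:*

1. *the assertion $x\not\sqsubseteq y$, for 1-copying programs with two variables;*
2. *the assertion that $x$ is a scattered substring of $y$, for 1-copying programs with two variables;*
3. *the assertion $x\sqsubseteq y$, for programs in which the number of copies in Definition 1 is at most linear in the length of the execution.*

*Proof.* Let the morphisms $f,g$ be an instance of Post's correspondence problem.

For (1), a loop produces $x=\#f(w)\#$ and $y=\#g(w)\#$ for an arbitrary non-empty $w$. Then $x\sqsubseteq y$ iff $f(w)=g(w)$.

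For (2), write $\widetilde u$ for the reversal of $u$, and put

$$u=\widetilde{g(w)}\,\#\,f(w),\qquad v=\widetilde{f(w)}\,\#\,g(w).$$

These words have the same length $n$, and $u=v$ iff $f(w)=g(w)$. Let the word $A$ list all letters of their alphabet, and let $A_b$ list all letters except $b$. With a fresh letter $\dagger$, define morphisms by

$$\varphi(b)=\dagger\,b,\qquad\psi(b)=A\,\dagger\,A_b\,\dagger\,b.$$

A program can produce $x=\varphi(u)\,\dagger$ and $y=\psi(v)$ for an arbitrary non-empty $w$ by prepending and appending constants.

Embed $x$ greedily into $y$, and let $m_i$ be the number of letters embedded into $\psi(v_1\cdots v_i)$, so that $m_0=0$.

- If $m_{i-1}=2i-2$ and $u_i=v_i$, then $m_i=2i$.
- If $m_{i-1}=2i-2$ and $u_i\ne v_i$, then $m_i\ge2i+1$, since $\dagger\,u_i\,\dagger$ embeds into $\dagger\,A_{v_i}\,\dagger$.
- If $m_{i-1}\ge2i-1$, then $m_i\ge2i+1$, since $u_i\,\dagger$ embeds into $A\,\dagger$.

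As $|x|=2n+1$, the embedding succeeds iff $u\ne v$. So the assertion is valid iff the instance has no solution.

For (3), we use that solvability over $\mathbb N$ of systems $p_1\le q_1,\dots,p_k\le q_k$ is undecidable, where the $p_i,q_i$ are polynomials of degree at most two with coefficients in $\mathbb N$. This follows from [16] by introducing unknowns for subterms.

The program has one loop for each unknown $n_i$. Its body executes $z_{ij}:=z_{ij}z_j$ for all $j<i$, then $z_{ii}:=z_{ii}z_iz_i\mathsf a$, and then $z_i:=z_i\mathsf a$. Afterwards, $z_i=\mathsf a^{n_i}$ and $z_{ij}=\mathsf a^{n_in_j}$. With $s=\sum_iq_i$, two final assignments produce

$$x=\mathsf a^{s+1},\qquad y=\mathsf a^{s-q_1+p_1}\,\mathsf b\cdots\mathsf a^{s-q_k+p_k}\,\mathsf b.$$

The number of copies is at most linear in the length of the execution. We have $x\sqsubseteq y$ iff $p_i>q_i$ for some $i$. So the assertion is valid iff the system has no solution. ∎

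By (1), substring tests cannot be admitted as guards either. Statement (2) contrasts with the decidable universal version of the regular Post embedding problem [5], which corresponds to programs that only append constants.

## 6 Conclusion

For recursive string programs with regular guards and bounded copying, we have shown that the strongest valid element of the directed domain is computable for the prefix and substring orders. Positive assertions with concatenations, disjunctions and length constraints are decidable for these programs. Both results follow from the existence of counterexamples with boundedly many periodic parts. Negated substring assertions, scattered substrings and linear copying each lead to undecidability.

The complexity remains open. Our bound on the refinement in Lemma 4 comes from a lexicographic termination argument, and we do not claim that it is primitive recursive. Also, our procedure does not produce inductive invariants. It would be useful to find an extension of the directed domains in which every valid substring inequality of a program with bounded copying has an inductive proof.
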